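\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pip}{\Pi_{\mathrm{p}}}
\newcommand{\infn}[1]{\left\|#1\right\|_\infty}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obstacle}{Obstacle}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Why Natural Policy Gradient Is Horizon-Free\\ in Undiscounted Total-Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
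The known $\mathcal O(1/k)$ guarantee for natural policy gradient in undiscounted total-reward MDPs has two terms. One is the KL divergence between the trajectory distributions of a comparator policy and of the initial policy. The other is proportional to the episode length, and it makes the guarantee vacuous until the number of iterations is of the order of that length. We show that the second term can be removed. If values lie in $[0,1]$, then for every constant step size $\eta$ the optimality gap of the $k$-th iterate is at most $e^{\eta}\,\KL/(\eta(k+1))$, and the factor $e^\eta$ is optimal up to a factor $\mathcal O(\eta\log\eta)$ for large $\eta$. The proof rests on two observations: (i) on losses that decrease over time, the regret of exponential weights \emph{for the exponentiated losses} is bounded by a multiple of the KL divergence, with no additive term, and (ii) by convexity, this bound passes through the transition kernel without loss. We also obtain horizon-free linear convergence with the exact exponent, and a gap-free polylogarithmic iteration complexity for increasing step sizes. For deterministic transitions and binary terminal rewards, $\lceil e\log(e/(p_0\epsilon))\rceil$ iterations raise the success probability from $p_0$ to $1-\epsilon$, however long the episodes are.
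\end{abstract}

\section{Introduction}

Natural policy gradient (NPG) \citep{kakade2001} is the prototype of the policy optimization methods used to fine-tune large language models. In that application rewards are undiscounted and bounded in total, an episode may last many thousands of steps, and training starts from a pretrained policy that already succeeds with non-negligible probability.

\citet{lee2025} developed a convergence theory for the undiscounted total-reward setting. For exact NPG with constant step size $\eta$ and any positive comparator policy $\pi$, their Theorem~6.2 states that
\begin{equation}\label{eq:LR}
V^\pi_\mu-V^{\pi_k}_\mu\le\frac1{k+1}\left(\frac{\KL_{\delta^\pi_\mu}(\pi,\pi_0)}{\eta}+2C_\pi\infn{V^\star_+}\right).
\end{equation}
Here $\KL_{\delta^\pi_\mu}(\pi,\pi_0)$ is the divergence between the trajectory distributions of $\pi$ and $\pi_0$, and $C_\pi$ is the largest expected episode length under $\pi$. The two terms can have very different sizes. If a language model answers correctly with probability $p_0$, then some optimal policy is at divergence $\log(1/p_0)$ from it, while $C_\pi$ is at least the length of the shortest correct answer. This raises the question of whether NPG really needs more iterations when episodes are longer.

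\paragraph{Contribution.}
We show that, with step sizes on the scale of the inverse value range, it does not. We call a bound \emph{horizon-free} if it involves no episode length, discount factor, number of states or distribution mismatch coefficient. Let $B$ be the initial suboptimality of the action values, so that $B\le1$ when values lie in $[0,1]$. Our main result, Theorem~\ref{thm:main}, removes $C_\pi$ from \eqref{eq:LR}:
\[
V^\pi_\mu-V^{\pi_k}_\mu\le\Lambda\,\frac{\KL_{\delta^\pi_\mu}(\pi,\pi_0)}{\eta(k+1)}
\qquad\text{for }k+1\ge2\Lambda,\quad\text{where }\Lambda=2(1+\eta B)e^{\eta B}.
\]
For an optimal comparator, the bound holds for all $k$ with $e^{\eta B}$ in place of $\Lambda$, and the cumulative error is determined up to this factor on every instance (Theorem~\ref{thm:two}). The exponential factor is necessary (Theorem~\ref{thm:lower}). We then derive horizon-free linear convergence for constant step sizes (Theorem~\ref{thm:linear}), a horizon-free and gap-free $\log^2(1/\epsilon)$ complexity for increasing step sizes (Theorem~\ref{thm:incr}), and a length-independent guarantee for verifiable rewards (Corollary~\ref{cor:rlvr}). All results concern tabular policies with exact action values. They allow rewards of either sign, under an assumption weaker than that of \citet{lee2025}.

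\subsection{Related works}

\paragraph{Natural policy gradient with constant step size.}
Treating policy optimization as one exponential weights algorithm \citep{freund1997} per state goes back to \citet{evendar2009}. For discounted MDPs, \citet{agarwal2021} and \citet{xiao2022} proved $\mathcal O(1/k)$ bounds containing a term of order $1/((1-\gamma)^2k)$. \citet{lee2025} adapted this argument to obtain \eqref{eq:LR}, and treated multichain average-reward MDPs in \citet{lee2026}. For horizon $H$, uniform initialization and $\eta=1/H$, \citet{barua2026a} proved the rate $H^2(1+\log|\cA|)/k$, and \citet{barua2026b} gave a matching lower bound. Under uniform initialization the divergence can itself be of order $H\log|\cA|$, so that lower bound is consistent with our results.

In discounted MDPs, constant step sizes also give linear convergence \citep{khodadadian2021,liu2024}. The asymptotic exponent is the step size times the smallest action gap \citep{muller2024,li2025}, and the policies themselves converge \citep{li2025,li2026}. We do not claim this exponent as new. Theorem~\ref{thm:linear} adds a horizon-free burn-in time and prefactor, and covers undiscounted problems, in which a greedy policy need not be optimal.

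\paragraph{Increasing step sizes.}
With geometrically increasing or adaptive step sizes, the known iteration complexities are a logarithmic factor times either a mismatch coefficient \citep{xiao2022,lee2025} or the effective horizon $1/(1-\gamma)$ \citep{johnson2023,nanda2026}. \citet{nanda2026} also cover stochastic shortest path problems, through contraction in a weighted norm.

\paragraph{Continuous time.}
The closest antecedent of our bounds is due to \citet{muller2024}. They showed that the continuous-time NPG flow of a discounted MDP traces the solutions of the KL-regularized problems, which gives the rate $\KL/t$ for the flow. The horizon term in \eqref{eq:LR} can therefore be viewed as a discretization error. We show that this error is at most a multiple of the continuous-time bound. To our knowledge this is new for discounted and finite-horizon MDPs as well.

\section{Undiscounted total-reward MDPs and natural policy gradient}\label{sec:setup}

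We mostly use the notation of \citet{lee2025}.

\paragraph{Proper policies.}
The MDP has finite state and action spaces $\cS$ and $\cA$, transition kernel $P$, and reward $r\colon\cS\times\cA\to\real$. We write $\cM(\mathcal X)$ for the distributions on $\mathcal X$. The initial distribution $\mu\in\cM(\cS)$ is arbitrary and need not have full support. Let $\Pi_+$ be the set of stationary policies that give every action positive probability. These policies share one transition graph, hence one set $\cT$ of transient states \citep[Proposition~1]{lee2025}, which we take to be nonempty. No action leads from $\cS\setminus\cT$ into $\cT$. An \emph{episode} is a trajectory up to its exit from $\cT$.

For any stationary policy $\pi$, let $T^\pi$ be the $\cT\times\cT$ block of its transition matrix. Call $\pi$ \emph{proper} if $T^\pi$ has spectral radius less than $1$. Equivalently, from every state some path of positive probability leaves $\cT$. The set $\Pip$ of proper policies contains $\Pi_+$, and enlarging the support of a proper policy keeps it proper.

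We extend vectors $v\in\real^\cT$ by zero to $\cS$, and write $v_\mu=\sum_s\mu(s)v(s)$ and $Pv(s,a)=\sum_{s'}P(s'\,|\,s,a)v(s')$. For a function $f$ of state and action, $f^\pi(s)=\sum_a\pi(a\,|\,s)f(s,a)$. If rewards vanish outside $\cT$, the expected total reward of a proper policy is $V^\pi=(I-T^\pi)^{-1}r^\pi$. We set $Q^\pi=r+PV^\pi$ and $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$.

\begin{assumption}\label{ass}
$r(s,a)=0$ for $s\notin\cT$, and $V^\star_+(s):=\sup_{\pi\in\Pi_+}V^\pi(s)<\infty$ for all $s$.
\end{assumption}

\citet{lee2025} assume that the positive and negative parts of the total reward have finite expectation under every policy. This implies Assumption~\ref{ass} (see their Section~2 and Lemma~A.4). Assumption~\ref{ass} also admits shortest path problems in which some policies have value $-\infty$. Finite-horizon MDPs are included by adding time to the state, and discounted MDPs by terminating with probability $1-\gamma$ at each step. As in \citet{lee2025}, the target is $V^\star_+$. In their setting with nonnegative rewards, it equals the optimum over all policies (their Lemma~4.5).

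\paragraph{Visitation measure and divergence.}
For $\pi\in\Pip$, the transient visitation measure is $\delta^\pi_\mu(s)=\sum_{s_0\in\cT}\mu(s_0)(I-T^\pi)^{-1}(s_0,s)$ for $s\in\cT$. Its total mass is the mean episode length, which is at most $C_\pi=\infn{(I-T^\pi)^{-1}}$. Define
\[
\KL_{\delta^\pi_\mu}(\pi,\pi')=\sum_{s\in\cT}\delta^\pi_\mu(s)\,\KL\big(\pi(\cdot\,|\,s),\pi'(\cdot\,|\,s)\big).
\]
By the chain rule, this is the KL divergence between the laws of an episode under $\pi$ and under $\pi'$. We write $\delta^\pi_s$ when $\mu$ is the point mass at $s$.

Let $\pi\in\Pip$ and $v,w\in\real^\cT$. Since $(I-T^\pi)^{-1}$ has nonnegative entries,
\begin{equation}\label{eq:compare}
v\le w+T^\pi v\quad\Longrightarrow\quad v_\mu\le\sum_{s\in\cT}\delta^\pi_\mu(s)w(s).
\end{equation}
Since $V^\pi-v=(I-T^\pi)^{-1}(r^\pi+T^\pi v-v)$, we also have the performance difference identity
\begin{equation}\label{eq:pdl}
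V^\pi_\mu-v_\mu=\sum_{s\in\cT}\delta^\pi_\mu(s)\sum_a\pi(a\,|\,s)\big(r(s,a)+Pv(s,a)-v(s)\big).
\end{equation}

\paragraph{Optimal policies.}
Define the \emph{gap} $g(s,a)=V^\star_+(s)-r(s,a)-PV^\star_+(s,a)$ and the set $\Pi^\star=\{\pi\in\Pip: V^\pi=V^\star_+\}$.

\begin{lemma}\label{lem:opt}
Under Assumption~\ref{ass}, we have $g\ge0$, and $V^\star_+-V^\pi=(I-T^\pi)^{-1}g^\pi$ for $\pi\in\Pip$. The set $\Pi^\star$ is nonempty and consists of the proper policies that use only actions of zero gap.
\end{lemma}

\paragraph{Natural policy gradient.}
With softmax parametrization, $\pi_0\in\Pi_+$ and step sizes $\eta_k>0$, NPG takes the form \citep[Section~6]{lee2025}
\begin{equation}\label{eq:npg}
\pi_{k+1}(a\,|\,s)=\frac{\pi_k(a\,|\,s)\,e^{\eta_kA^{\pi_k}(s,a)}}{z_k(s)},\qquad z_k(s)=\sum_a\pi_k(a\,|\,s)\,e^{\eta_kA^{\pi_k}(s,a)}.
\end{equation}
All iterates lie in $\Pi_+$, and $z_k\ge1$ by Jensen's inequality. The inequality $ye^{\eta_ky}\ge y$ gives $\sum_a\pi_{k+1}(a\,|\,s)A^{\pi_k}(s,a)\ge0$. With \eqref{eq:pdl}, this yields the familiar monotonicity
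\begin{equation}\label{eq:mono}
V^{\pi_k}\le V^{\pi_{k+1}}\quad\text{and}\quad Q^{\pi_k}\le Q^{\pi_{k+1}}\quad\text{entrywise.}
\end{equation}
Our bounds use the scale parameter
\[
B=\max_{s\in\cT,\,a\in\cA}\big(V^\star_+(s)-Q^{\pi_0}(s,a)\big)\ \ge\ \infn{V^\star_+-V^{\pi_0}}.
\]
If the total reward of every episode lies in $[0,1]$, then $B\le1$.

\section{Troubles with removing the horizon}\label{sec:troubles}

Two obstacles stand between \eqref{eq:LR} and a horizon-free bound. The first lies in the usual proof, and the second in the algorithm.

\begin{obstacle}
The mirror descent argument incurs a discretization error at every step of an episode.
\end{obstacle}

For a constant step size, \eqref{eq:pdl} and \eqref{eq:npg} give
\[
\eta\sum_{i<n}\big(V^\pi_\mu-V^{\pi_i}_\mu\big)=\KL_{\delta^\pi_\mu}(\pi,\pi_0)-\KL_{\delta^\pi_\mu}(\pi,\pi_n)+\sum_{s\in\cT}\delta^\pi_\mu(s)\sum_{i<n}\log z_i(s).
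\]
The standard analysis bounds $\sum_i\log z_i(s)$ by $\eta$ times the total improvement of the value at $s$. Summing against $\delta^\pi_\mu$ produces $C_\pi$. To avoid this, we need an inequality at each state whose entire error is proportional to the divergence at that state.

\begin{obstacle}
On long episodes, a single update can multiply the divergence from the optimal policy by a factor exponential in $\eta B$.
\end{obstacle}

Consider a long corridor that ends in a difficult decision. Each corridor state has a slightly suboptimal exit, which $\pi_0$ rarely takes. As long as the final decision is made badly, every exit looks attractive, and one update opens all of them at once. This example gives the following lower bound.

\begin{theorem}\label{thm:lower}
For every $\eta\ge6$ and every integer $k\ge e^\eta$, there are a deterministic two-action MDP with total rewards in $[0,1]$, a distribution $\mu$, and $\pi_0\in\Pi_+$ with $B=1$, such that NPG with constant step size $\eta$ satisfies
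\[
V^\star_{+,\mu}-V^{\pi_k}_\mu\ \ge\ \frac{e^\eta}{200\,\eta\log\eta}\cdot\frac{\KL_{\delta^{\pi^\star}_\mu}(\pi^\star,\pi_0)}{\eta k}\ >\ 0\qquad\text{for all }\pi^\star\in\Pi^\star.
\]
\end{theorem}

Rescaling the rewards gives the same statement for any $B$, with $\eta B$ in place of $\eta$ in the hypotheses and in the first factor. So in a bound of the form $c(\eta B)\,\KL/(\eta k)$, the function $c$ must grow exponentially. This suggests measuring regret on an exponential scale.

\section{Exponentiated regret for decreasing losses}\label{sec:regret}

This section contains the main tool, which concerns exponential weights on a single simplex. By \eqref{eq:mono}, the losses that NPG sees at a given state decrease over time. This is the only property of the losses that we use.

\subsection{A two-sided potential}

For $p\ge0$ and $\rho>0$, let $d(p,\rho)=p\log(p/\rho)-p+\rho\ge0$, with $d(0,\rho)=\rho$. This unnormalized relative entropy is a classical potential for multiplicative updates \citep{kivinen1997}. We weight its two sides differently. For $u,q\in\real$, define
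\[
\phi(p,\rho;u,q)=\begin{cases}e^u\,d(p,\rho)&\text{if }\rho\le p,\\ e^q\,d(p,\rho)&\text{if }\rho>p.\end{cases}
\]
Below, $u$ is the learner's average loss and $q$ is the loss of one action. The function $\phi$ is nonnegative, and nondecreasing in both $u$ and $q$.

\begin{lemma}\label{lem:step}
For all $p\ge0$, $\rho>0$ and $u,q\in\real$,
\[
p(e^u-e^q)-\rho e^u(u-q)\le\phi(p,\rho;u,q)-\phi(p,\rho e^{u-q};u,q).
\]
\end{lemma}

\subsection{The regret inequality}

We apply Lemma~\ref{lem:step} to weights $\rho$ that are proportional to the learner's distribution but are not normalized. The terms $\rho e^u(u-q)$ then sum to zero over the actions, and the right-hand side telescopes.

\begin{lemma}[Exponentiated regret]\label{lem:regret}
Let $q_0\ge q_1\ge\cdots$ entrywise in $\real^\cA$, and let $\nu_0\in\cM(\cA)$ have full support. Define $\nu_{i+1}\in\cM(\cA)$ by $\nu_{i+1}(a)\propto\nu_i(a)e^{-q_i(a)}$, and let $u_i=\langle\nu_i,q_i\rangle$. Then, for every $p\in\cM(\cA)$ and $n\ge1$,
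\[
\sum_{i<n}e^{u_i}-\sum_{i<n}\langle p,e^{q_i}\rangle\le e^{\max_aq_0(a)}\,\KL(p,\nu_0).
\]
\end{lemma}

There is no additive term, so a state at which the comparator agrees with $\pi_0$ costs nothing. The two sums have the same coefficient, so nothing compounds along an episode. Finally, the exponential is convex, so averaging over the next state preserves the inequality.

\section{Horizon-free convergence of natural policy gradient}\label{sec:conv}

\subsection{Sublinear convergence with constant step size}

Applying Lemma~\ref{lem:regret} at every state leads to our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, run NPG from $\pi_0\in\Pi_+$ with any constant step size $\eta>0$, and let $\Lambda=2(1+\eta B)e^{\eta B}$. For every $\pi\in\Pip$, every $\mu\in\cM(\cS)$ and every $k$ with $k+1\ge2\Lambda$,
\[
V^\pi_\mu-V^{\pi_k}_\mu\le\Lambda\,\frac{\KL_{\delta^\pi_\mu}(\pi,\pi_0)}{\eta(k+1)}.
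\]
Consequently, for every $k\ge0$,
\[
V^\pi_\mu-V^{\pi_k}_\mu\le\frac{\Lambda}{k+1}\left(\frac{\KL_{\delta^\pi_\mu}(\pi,\pi_0)}{\eta}+2B\right).
\]
\end{theorem}

For $\eta B\le1$ we have $\Lambda\le4e$, so the episode length in \eqref{eq:LR} is replaced by an absolute constant. Relative to the optimal value, we obtain a smaller constant and a lower bound that holds on every instance. Define the KL-regularized loss
\[
\cL_t(\pi)=t\,\big(V^\star_{+,\mu}-V^\pi_\mu\big)+\KL_{\delta^\pi_\mu}(\pi,\pi_0).
\]

\begin{theorem}\label{thm:two}
Under Assumption~\ref{ass}, for every $\pi_0\in\Pi_+$, $\mu\in\cM(\cS)$, constant step size $\eta>0$ and $n\ge1$,
\[
\cL_{\eta n}(\pi_n)\ \le\ \eta\sum_{i<n}\big(V^\star_{+,\mu}-V^{\pi_i}_\mu\big)\ \le\ e^{\eta B}\inf_{\pi\in\Pip}\cL_{\eta n}(\pi).
\]
In particular, for every $\pi^\star\in\Pi^\star$ and $k\ge0$,
\begin{equation}\label{eq:opt}
V^\star_{+,\mu}-V^{\pi_k}_\mu\le e^{\eta B}\,\frac{\KL_{\delta^{\pi^\star}_\mu}(\pi^\star,\pi_0)}{\eta(k+1)}.
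\end{equation}
\end{theorem}

Thus $\pi_n$ minimizes $\cL_{\eta n}$ up to the factor $e^{\eta B}$. This is a discrete-time counterpart of the exact correspondence of \citet{muller2024}. By Theorem~\ref{thm:lower}, the factor $e^{\eta B}$ in \eqref{eq:opt} is optimal up to $200\,\eta B\log(\eta B)$ when $\eta B\ge6$.

For values in $[0,1]$ and $\eta=1$, \eqref{eq:opt} gives accuracy $\epsilon$ within $e\,\KL/\epsilon$ iterations. The bound \eqref{eq:LR} requires order $C_\pi\infn{V^\star_+}/\epsilon$ iterations for every choice of $\eta$, and the ratio of the two is unbounded (see Section~\ref{sec:rlvr}). There is no gain when the divergence is itself as large as the episode length, and for large $\eta B$ the bound \eqref{eq:LR} can be the smaller one.

\subsection{Linear convergence with constant step size}

For the rest of this section, fix any $\pi^\star\in\Pi^\star$ and let
\[
D=\max_{s\in\cT}\KL_{\delta^{\pi^\star}_s}(\pi^\star,\pi_0),\qquad E_k=\infn{V^\star_+-V^{\pi_k}}.
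\]
If all gaps are zero, then $\pi_0$ is already optimal. Otherwise, let $\Delta$ be the smallest positive gap. Once the error is below $\Delta$, it contracts at a rate that involves no other feature of the MDP.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{ass}, if $E_k<\Delta$, then
\[
\frac{E_{k+1}}{\Delta-E_{k+1}}\le e^{-\eta_k(\Delta-E_k)}\,\frac{E_k}{\Delta-E_k}.
\]
\end{lemma}

Theorem~\ref{thm:two} bounds the time needed to reach this regime.

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass}, run NPG from $\pi_0\in\Pi_+$ with any constant step size $\eta>0$. Let $M=e^{\eta B}D$, and let $(\bar s,\bar a)$ be a pair with gap $\Delta$. For all $k\ge2M/(\eta\Delta)$,
\[
\Delta\,\pi_0(\bar a\,|\,\bar s)\,e^{-M-\eta\Delta k}\ \le\ E_k\ \le\ 4\Delta\,e^{2M-\eta\Delta(k-1/2)}.
\]
Moreover, $\pi_k$ converges to a policy in $\Pi^\star$.
\end{theorem}

For $\eta B\le1$ and $\epsilon<\Delta$, this gives $\mathcal O\big((1+D+\log(\Delta/\epsilon))/(\eta\Delta)\big)$ iterations. The last assertion of the theorem needs proof because a policy that uses only zero-gap actions can cycle forever and be suboptimal \citep[Pathology~2]{lee2025}. The limit of NPG is never such a policy.

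\subsection{Gap-free convergence with increasing step size}

A slowly increasing step size removes the dependence on $\Delta$.

\begin{theorem}\label{thm:incr}
Under Assumption~\ref{ass}, let $\pi_0\in\Pi_+$, $K\ge1$, $\bar D\ge\max\{1,D\}$, and $\eta_0>0$ with $\eta_0B\le1/4$. Run NPG with $\eta_k=\eta_0(1+\beta)^k$, where $\beta=1/(4\sqrt{K\bar D})$. Then
\[
E_K\le\frac1{\eta_0}\exp\left(-\frac15\sqrt{K/\bar D}\right).
\]
Hence, for $0<\epsilon<1/\eta_0$, any $K\ge25\,\bar D\log^2\big(1/(\eta_0\epsilon)\big)$ gives $E_K\le\epsilon$.
\end{theorem}

For comparison, \citet[Corollary~6.5]{lee2025} need order $\vartheta\log(1/\epsilon)$ iterations, with step sizes that depend on $\vartheta=\|\delta^{\pi^\star}_\mu/\mu\|_\infty$. This coefficient is at least the mean episode length under $\pi^\star$. Theorem~\ref{thm:incr} replaces $\vartheta$ by $\bar D\log(1/\epsilon)$, so it is an improvement whenever the latter is of smaller order.

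\section{Verifiable rewards}\label{sec:rlvr}

Say that an MDP has \emph{verifiable rewards} if its transitions are deterministic, its rewards lie in $\{0,1\}$, and reward $1$ occurs only on transitions that leave $\cT$. Token-by-token generation followed by a correctness check has this form. Assumption~\ref{ass} then holds with $B\le1$, and $V^\pi(s)$ is the probability of success from $s$.

\begin{corollary}\label{cor:rlvr}
In an MDP with verifiable rewards, run NPG from $\pi_0\in\Pi_+$ with $\eta=1$. Fix a state $s$, let $p_k=V^{\pi_k}(s)$, and suppose that $p_0>0$. Then, for all $k\ge0$,
\[
1-p_k\le\frac{1-p_0}{p_0}\,e^{1-k/e}.
\]
Hence $p_k\ge1-\epsilon$ for all $k\ge e\log\big(e/(p_0\epsilon)\big)$.
\end{corollary}

The bound depends on nothing but the initial success probability at $s$. If the episode consists of a single decision, then $(1-p_k)/p_k=e^{-k}(1-p_0)/p_0$ exactly. So, for small $\epsilon$, episodes of any length need at most about $e$ times as many iterations as episodes of length one. In contrast, if all successful episodes have length at least $L$, then $C_{\pi^\star}\ge L$, and the bound of \citet[Corollary~6.3]{lee2025} is vacuous for $k<L$.

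\section{Conclusion}

For step sizes up to order $1/B$, the progress of exact NPG is governed by the divergence between trajectory distributions, and the episode length plays no separate role. For larger step sizes, a horizon-free bound must carry a factor $e^{\eta B}$, up to polynomial terms. The global upper bounds all come from one potential function for exponential weights with decreasing losses.

Two questions remain open. We do not know whether the factor $\log^2(1/\epsilon)$ in Theorem~\ref{thm:incr} can be reduced to $\log(1/\epsilon)$. Also, our argument relies on the monotonicity \eqref{eq:mono}, which can fail under sampling or function approximation, so it does not by itself give a sample complexity bound.

\appendix

\section{Omitted proofs in Section~\ref{sec:setup}}

\subsection{Proof of Lemma~\ref{lem:opt}}
\begin{proof}
We use the standard linear program over visitation measures \citep[cf.][Chapters~6 and~7]{puterman1994}. Every proper $\pi$ is a limit of policies in $\Pi_+$, and matrix inversion is continuous at $I-T^\pi$. Hence $V^\pi\le V^\star_+$ for all $\pi\in\Pip$.

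Consider maximizing $\sum_{s,a}r(s,a)x(s,a)$ over nonnegative $x\in\real^{\cT\times\cA}$ subject to
\[
\sum_ax(s,a)=1+\sum_{s'\in\cT}\sum_{a'}P(s\,|\,s',a')\,x(s',a')\qquad\text{for all }s\in\cT.
\]
Each $\pi\in\Pi_+$ gives the feasible point $x(s,a)=\sum_{s_0\in\cT}\delta^\pi_{s_0}(s)\pi(a\,|\,s)$. Conversely, given a feasible $x$, put $m(s)=\sum_ax(s,a)\ge1$ and $\pi(a\,|\,s)=x(s,a)/m(s)$. Then $m^\top=\mathbf 1^\top+m^\top T^\pi$, so $m^\top\ge\sum_{i<n}\mathbf 1^\top(T^\pi)^i$ for all $n$. Thus $\pi$ is proper, $m^\top=\mathbf 1^\top(I-T^\pi)^{-1}$, and the objective equals $\sum_sV^\pi(s)\le\sum_sV^\star_+(s)$.

The program is therefore feasible and bounded. By strong duality, there are $\pi^\star\in\Pip$ and $v\in\real^\cT$ such that $v(s)\ge r(s,a)+Pv(s,a)$ for all $s,a$, and $\sum_sv(s)=\sum_sV^{\pi^\star}(s)$. By \eqref{eq:pdl}, $v\ge V^\pi$ for every proper $\pi$. Hence $v\ge V^\star_+\ge V^{\pi^\star}$, and equality of the sums forces $v=V^\star_+=V^{\pi^\star}$. This proves $g\ge0$ and $\Pi^\star\ne\emptyset$.

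Taking $v=V^\star_+$ in \eqref{eq:pdl} gives $V^\star_+-V^\pi=(I-T^\pi)^{-1}g^\pi$, which vanishes if and only if $g^\pi=0$.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:troubles}}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let
\[
H=\left\lfloor\frac{e^{\eta-3}}{\eta}\right\rfloor,\qquad \xi=\frac{H\log2}{2\eta k}.
\]
Since $\eta\ge6$, we have $H\ge3$, and hence $H\ge\frac34e^{\eta-3}/\eta$. Since $k\ge H$, we have $0<\xi\le1/\eta$.

The states are $1,\dots,H+1$ and an absorbing state with zero reward, and $\mu$ is the point mass at $1$. At $h\le H$, the action \emph{go} moves to $h+1$ with reward $0$, and the action \emph{stop} ends the episode with reward $1-\xi$. At $H+1$ both actions end the episode, one with reward $1$ and one with reward $0$. At each $h\le H$, the policy $\pi_0$ has odds $e^{3-\eta}$ of stopping. At $H+1$, it chooses reward $1$ with probability $1/\eta$.

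Then $V^\star_+=1$ on $\cT$ and $B=1$. The optimal policy is unique on $\cT$, and
\begin{equation}\label{eq:lbKL}
\KL_{\delta^{\pi^\star}_\mu}(\pi^\star,\pi_0)=H\log(1+e^{3-\eta})+\log\eta\le\frac1\eta+\log\eta\le1.1\log\eta.
\end{equation}
Let $G_i=-\sum_{h\le H}\log\pi_i(\text{go}\,|\,h)$, so that $\pi_i$ reaches $H+1$ with probability $e^{-G_i}$.

\emph{The first update.} By a union bound, $V^{\pi_0}(h)\le He^{3-\eta}+1/\eta\le2/\eta$ for all $h$. So, for $h\le H$,
\[
Q^{\pi_0}(h,\text{stop})-Q^{\pi_0}(h,\text{go})\ge1-\xi-2/\eta\ge1-3/\eta.
\]
The odds of stopping under $\pi_1$ are therefore at least $e^{3-\eta}e^{\eta-3}=1$, and $G_1\ge H\log2$.

\emph{Later updates.} We have $V^{\pi_i}(1)=e^{-G_i}V^{\pi_i}(H+1)+(1-e^{-G_i})(1-\xi)$. Since $z_i\ge1$,
\begin{align*}
G_i-G_{i+1}&\le\eta\sum_{h\le H}A^{\pi_i}(h,\text{go})=\eta\big(V^{\pi_i}(H+1)-V^{\pi_i}(1)\big)\\
&=\eta(1-e^{-G_i})\big(V^{\pi_i}(H+1)-1+\xi\big)\le\eta\xi.
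\end{align*}
Hence $G_k\ge H\log2-k\eta\xi=\frac12H\log2\ge\log2$, and
\[
1-V^{\pi_k}(1)\ge(1-e^{-G_k})\,\xi\ge\frac\xi2\ge\frac{3\log2}{16e^3}\cdot\frac{e^\eta}{\eta}\cdot\frac1{\eta k}.
\]
The claim follows from \eqref{eq:lbKL} and $3\log2/(16e^3)>1.1/200$.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:regret}}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
For $\sigma\in\real$, let $\rho_\sigma=\rho e^{u-\sigma}$ and $F(\sigma)=\phi(p,\rho_\sigma;u,q)$. The derivative of $d(p,\rho_\sigma)$ in $\sigma$ is $p-\rho_\sigma$. Both $d(p,\rho_\sigma)$ and this derivative vanish where $\rho_\sigma=p$. So $F$ is continuously differentiable, with
\[
F'(\sigma)=w(\sigma)(p-\rho_\sigma),\qquad w(\sigma)=\begin{cases}e^u&\text{if }\rho_\sigma\le p,\\ e^q&\text{if }\rho_\sigma>p.\end{cases}
\]
The right-hand side of the claim is $F(u)-F(q)$. Since $e^\sigma\rho_\sigma=\rho e^u$, the left-hand side is $\int_q^ue^\sigma(p-\rho_\sigma)\,\mathrm d\sigma$. The right-hand side minus the left-hand side is thus
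\[
\int_q^u\big(w(\sigma)-e^\sigma\big)(p-\rho_\sigma)\,\mathrm d\sigma.
\]
If $q\le u$, then $e^q\le e^\sigma\le e^u$ on the range of integration, so the integrand is nonnegative. If $q>u$, then $e^u\le e^\sigma\le e^q$, so the integrand is nonpositive and the orientation is reversed. In both cases the integral is nonnegative.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}
\begin{proof}
From $ye^{-y}\le y$ we get
\[
\sum_a\nu_i(a)e^{u_i-q_i(a)}\big(q_i(a)-u_i\big)\le\sum_a\nu_i(a)\big(q_i(a)-u_i\big)=0.
\]
Hence $u_{i+1}\le\langle\nu_{i+1},q_i\rangle\le u_i$. Define
\begin{equation}\label{eq:rho}
\rho_0=\nu_0,\qquad\rho_{i+1}(a)=\rho_i(a)e^{u_i-q_i(a)},\qquad\Phi_i=\sum_a\phi\big(p(a),\rho_i(a);u_i,q_i(a)\big).
\end{equation}
The vector $\rho_i$ is a positive multiple of $\nu_i$, so
\begin{equation}\label{eq:center}
\sum_a\rho_i(a)\big(u_i-q_i(a)\big)=0.
\end{equation}
Summing Lemma~\ref{lem:step} over $a$ and using \eqref{eq:center},
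\[
e^{u_i}-\langle p,e^{q_i}\rangle\le\Phi_i-\sum_a\phi\big(p(a),\rho_{i+1}(a);u_i,q_i(a)\big)\le\Phi_i-\Phi_{i+1}.
\]
The last step uses $u_{i+1}\le u_i$, $q_{i+1}\le q_i$ and the monotonicity of $\phi$. Now sum over $i<n$. We have $\Phi_n\ge0$, and since $u_0\le\max_aq_0(a)$,
\begin{equation}\label{eq:Phi0}
\Phi_0\le e^{\max_aq_0(a)}\sum_ad\big(p(a),\nu_0(a)\big)=e^{\max_aq_0(a)}\,\KL(p,\nu_0).
\end{equation}
This proves the lemma.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:conv}}

Throughout this section, $U_k=V^\star_+-V^{\pi_k}$. These vectors are nonnegative and nonincreasing in $k$, they vanish outside $\cT$, and
\begin{equation}\label{eq:qU}
V^\star_+(s)-Q^{\pi_k}(s,a)=g(s,a)+PU_k(s,a)\in[0,B].
\end{equation}
Subtracting a quantity that does not depend on the action leaves the update \eqref{eq:npg} unchanged. So, at a fixed state $s$, NPG is exponential weights on the losses $\eta_i(c-Q^{\pi_i}(s,\cdot))$ for any constant $c$.

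\subsection{Proof of Theorem~\ref{thm:main}}

We need a standard fact and a scalar inequality.

\begin{fact}[Gibbs variational principle]\label{fact:gibbs}
For $\nu\in\cM(\cA)$ with full support and $f\in\real^\cA$,
\[
\log\langle\nu,e^f\rangle=\max_{p\in\cM(\cA)}\big\{\langle p,f\rangle-\KL(p,\nu)\big\}.
\]
\end{fact}

\begin{lemma}\label{lem:scalar}
Let $b\ge0$, $\theta=1/(2(1+b))$ and $N\ge4(1+b)$. For all $y\le b$,
\[
e^{\theta Ny}\le1-\theta+\theta\exp\big(N(1-e^{-y})\big).
\]
\end{lemma}
\begin{proof}
Write $x=N(1-e^{-y})$. First let $0<y\le b$. From $e^{-y}\le1/(1+y)$ we get $Ny\le(1+y)x\le(1+b)x$. Therefore $\theta Ny\le x/2$ and $4y\le x$. Since $(e^t-1)/t$ is increasing,
\begin{align*}
\frac{e^{\theta Ny}-1}{\theta}&\le Ny\,\frac{e^{x/2}-1}{x/2}\le2(1+y)(e^{x/2}-1)\\
&\le(2+x/2)(e^{x/2}-1)\le(e^{x/2}+1)(e^{x/2}-1)=e^x-1,
\end{align*}
which is the claim.

For $y\le0$, let $h(y)=\log(1-\theta+\theta e^x)-\theta Ny$. Then $h(0)=0$ and
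\[
h'(y)=\theta N\left(\frac{e^{-y}}{(1-\theta)e^{-x}+\theta}-1\right).
\]
Using in turn convexity, $x\le Ny$, and $(1-\theta)N\ge1$,
\[
(1-\theta)e^{-x}+\theta\ge e^{-(1-\theta)x}\ge e^{-(1-\theta)Ny}\ge e^{-y}.
\]
So $h'\le0$ on $(-\infty,0]$, and hence $h\ge0$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=k+1\ge2\Lambda$, $b=\eta B$, $N=ne^{-b}$ and $\theta=1/(2(1+b))$. Then $N\ge4(1+b)$ and $\theta N=n/\Lambda$. Define a soft minimum of the past values by
\[
\bar V(s)=-\frac1\eta\log\Big(\frac1n\sum_{i<n}e^{-\eta V^{\pi_i}(s)}\Big).
\]
It vanishes outside $\cT$, and $V^{\pi_0}\le\bar V\le V^{\pi_k}\le V^\star_+$ by \eqref{eq:mono}. Fix $s\in\cT$ and put
\[
\nu_i=\pi_i(\cdot\,|\,s),\qquad q_i(a)=\eta\big(\bar V(s)-Q^{\pi_i}(s,a)\big),\qquad y(a)=\eta\big(r(s,a)+P\bar V(s,a)-\bar V(s)\big).
\]
The $q_i$ are nonincreasing in $i$, and $q_0\le b$. Since $g\ge0$, we also have $y(a)\le\eta(V^\star_+(s)-V^{\pi_0}(s))\le b$.

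We evaluate the two sums in Lemma~\ref{lem:regret}. As $u_i=\eta(\bar V(s)-V^{\pi_i}(s))$, the definition of $\bar V$ gives $\sum_{i<n}e^{u_i}=n$. Jensen's inequality for the convex log-sum-exp function gives
\[
\log\Big(\frac1n\sum_{i<n}e^{-\eta PV^{\pi_i}(s,a)}\Big)\le-\eta P\bar V(s,a),\qquad\text{and so}\qquad\sum_{i<n}e^{q_i(a)}\le ne^{-y(a)}.
\]
Lemma~\ref{lem:regret} now yields
\[
\big\langle p,\,N(1-e^{-y})\big\rangle\le\KL(p,\nu_0)\qquad\text{for all }p\in\cM(\cA).
\]
By Fact~\ref{fact:gibbs}, $\langle\nu_0,\exp(N(1-e^{-y}))\rangle\le1$. By Lemma~\ref{lem:scalar}, $\langle\nu_0,e^{\theta Ny}\rangle\le1$. By Fact~\ref{fact:gibbs} again, $\theta N\langle p,y\rangle\le\KL(p,\nu_0)$ for all $p$. Taking $p=\pi(\cdot\,|\,s)$,
\[
\sum_a\pi(a\,|\,s)\big(r(s,a)+P\bar V(s,a)-\bar V(s)\big)\le\frac{\Lambda}{\eta n}\,\KL\big(\pi(\cdot\,|\,s),\pi_0(\cdot\,|\,s)\big).
\]
This holds for every $s\in\cT$. Applying \eqref{eq:pdl} with $v=\bar V$, we conclude that
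\[
V^\pi_\mu-V^{\pi_k}_\mu\le V^\pi_\mu-\bar V_\mu\le\frac{\Lambda}{\eta n}\,\KL_{\delta^\pi_\mu}(\pi,\pi_0).
\]
Finally, if $k+1<2\Lambda$, then $V^\pi_\mu-V^{\pi_k}_\mu\le\infn{U_0}\le B\le2\Lambda B/(k+1)$. This gives the second statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
\emph{Upper bound.} Fix $\pi\in\Pip$ and $s\in\cT$. Apply Lemma~\ref{lem:regret} with $p=\pi(\cdot\,|\,s)$ and $q_i(a)=\eta(V^\star_+(s)-Q^{\pi_i}(s,a))$, for which $u_i=\eta U_i(s)$. By \eqref{eq:qU}, the mean value theorem and Jensen's inequality,
\[
e^{q_i(a)}\le e^{\eta PU_i(s,a)}+e^{\eta B}\eta\,g(s,a)\le\sum_{s'\in\cS}P(s'\,|\,s,a)e^{\eta U_i(s')}+e^{\eta B}\eta\,g(s,a).
\]
The vector $W=\sum_{i<n}(e^{\eta U_i}-1)$ vanishes outside $\cT$. It therefore satisfies
\[
W(s)\le(T^\pi W)(s)+e^{\eta B}\Big(\eta n\,g^\pi(s)+\KL\big(\pi(\cdot\,|\,s),\pi_0(\cdot\,|\,s)\big)\Big).
\]
By \eqref{eq:compare} and Lemma~\ref{lem:opt}, $W_\mu\le e^{\eta B}\cL_{\eta n}(\pi)$. Since $W\ge\eta\sum_{i<n}U_i$, the upper bound follows. Taking $\pi=\pi^\star$ and $n=k+1$, and using \eqref{eq:mono}, gives \eqref{eq:opt}.

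\emph{Lower bound.} Since $z_i\ge1$, we have $\log\frac{\pi_n(a\,|\,s)}{\pi_0(a\,|\,s)}\le\eta\sum_{i<n}A^{\pi_i}(s,a)$. Sum against $\delta^{\pi_n}_\mu(s)\pi_n(a\,|\,s)$ and use \eqref{eq:pdl} to get
\[
\KL_{\delta^{\pi_n}_\mu}(\pi_n,\pi_0)\le\eta\sum_{i<n}\big(V^{\pi_n}_\mu-V^{\pi_i}_\mu\big).
\]
Adding $\eta n(V^\star_{+,\mu}-V^{\pi_n}_\mu)$ to both sides completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Write $E=E_k$ and $\eta=\eta_k$, and let
\[
c=\frac{\Delta}{E+(\Delta-E)e^{\eta(\Delta-E)}}\in(0,1),\qquad\text{so that}\qquad\frac{\Delta-cE}{\Delta-E}=c\,e^{\eta(\Delta-E)}.
\]
Fix $s\in\cT$ and define
\[
y(a)=g(s,a)+PU_k(s,a)-U_k(s)=-A^{\pi_k}(s,a),\qquad h(a)=g(s,a)+c\,PU_k(s,a)-c\,U_k(s).
\]
We claim that $e^{-\eta y(a)}h(a)\le c\,y(a)$ for all $a$. If $g(s,a)=0$, then $h(a)=c\,y(a)$, and the claim follows from $ye^{-\eta y}\le y$. Otherwise $y(a)\ge\Delta-E>0$, and
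\[
h(a)\le y(a)+(1-c)E\le y(a)\,\frac{\Delta-cE}{\Delta-E}=c\,y(a)e^{\eta(\Delta-E)}\le c\,y(a)e^{\eta y(a)}.
\]
Average the claim over $\pi_k(\cdot\,|\,s)$, under which $y$ has mean zero. This gives $\sum_a\pi_{k+1}(a\,|\,s)h(a)\le0$, that is, $g^{\pi_{k+1}}\le c\,(I-T^{\pi_{k+1}})U_k$. Multiplying by $(I-T^{\pi_{k+1}})^{-1}$ and using Lemma~\ref{lem:opt}, we get $U_{k+1}\le c\,U_k$. Therefore
\[
\frac{E_{k+1}}{\Delta-E_{k+1}}\le\frac{cE}{\Delta-cE}=e^{-\eta(\Delta-E)}\frac{E}{\Delta-E}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\begin{proof}
Theorem~\ref{thm:two}, applied to point masses with $\pi=\pi^\star$, gives
\begin{equation}\label{eq:summable}
\eta\sum_{i\ge0}U_i(s)\le M\quad\text{for all }s,\qquad E_k\le\frac{M}{\eta(k+1)}.
\end{equation}

\emph{Upper bound.} Let $\lambda=\eta\Delta$ and $k_0=\lfloor2M/\lambda\rfloor$. By \eqref{eq:summable}, $E_k\le\Delta/2$ for $k\ge k_0$. For such $k$, put $o_k=E_k/(\Delta-E_k)\le1$. Lemma~\ref{lem:local} reads
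\[
o_{k+1}\le o_k\exp\Big(-\lambda+\lambda\frac{o_k}{1+o_k}\Big).
\]
In particular $o_{k_0+j}\le e^{-\lambda j/2}$, so
\[
\lambda\sum_{k\ge k_0}\frac{o_k}{1+o_k}\le\sum_{j\ge0}\frac{\lambda}{1+e^{\lambda j/2}}\le\frac\lambda2+\int_0^\infty\frac{\lambda\,\mathrm dt}{1+e^{\lambda t/2}}=\frac\lambda2+2\log2.
\]
Inserting this into the recursion gives $o_k\le4e^{\lambda/2-\lambda(k-k_0)}$. The upper bound follows from $E_k\le\Delta\,o_k$ and $\lambda k_0\le2M$.

\emph{Lower bound.} By \eqref{eq:npg} and \eqref{eq:qU},
\begin{equation}\label{eq:form}
\pi_k(a\,|\,s)\ \propto\ \pi_0(a\,|\,s)\exp\Big(-\eta k\,g(s,a)-\eta\sum_{i<k}PU_i(s,a)\Big).
\end{equation}
The exponents are nonpositive, so the normalizing sum is at most $1$. With \eqref{eq:summable}, this gives $\pi_k(\bar a\,|\,\bar s)\ge\pi_0(\bar a\,|\,\bar s)e^{-\lambda k-M}$. By Lemma~\ref{lem:opt}, $E_k\ge g^{\pi_k}(\bar s)\ge\Delta\,\pi_k(\bar a\,|\,\bar s)$.

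\emph{Convergence of the policies.} By \eqref{eq:summable}, the series $\sum_iPU_i(s,a)$ converge. By Lemma~\ref{lem:opt}, every state has an action of zero gap. So \eqref{eq:form} converges to a policy $\pi_\infty$ whose support is exactly the set of zero-gap actions. This support contains that of $\pi^\star$, so $\pi_\infty$ is proper. By Lemma~\ref{lem:opt}, $\pi_\infty\in\Pi^\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:incr}}

With increasing step sizes, the scaled losses need not decrease. The next lemma bounds the resulting growth of the potential.

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass}, let $\eta_k=\eta_0(1+\beta)^k$ with $0<\beta\le1$. Define
\[
t_k=\sum_{i\le k}\eta_i,\qquad\kappa_i=\beta\eta_iE_i+\beta^2,\qquad\Gamma_k=\exp\Big(\sum_{i<k}\kappa_i\Big).
\]
Then $t_kE_k\le\Gamma_k\,e^{\eta_0B}D$ for all $k\ge0$.
\end{lemma}
\begin{proof}
We first note that
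\begin{equation}\label{eq:beta}
e^{\beta y}\le e^{\beta^2}(e^y-y)\qquad\text{for all }y\in\real.
\end{equation}
For $y\le0$, this follows from $e^y-y\ge1$. For $y\ge0$, let $\zeta=e^y-1-y\ge y^2/2$. The power series of the exponential and the inequality $\beta y\le\beta^2+y^2/4$ give
\[
e^{\beta y}\le1+\beta y+\beta^2\zeta\le(1+\beta^2)(1+\zeta)\le e^{\beta^2}(e^y-y).
\]

Fix $s\in\cT$, and let $p=\pi^\star(\cdot\,|\,s)$, $\nu_i=\pi_i(\cdot\,|\,s)$,
\[
q_i(a)=\eta_i\big(g(s,a)+PU_i(s,a)\big),\qquad u_i=\langle\nu_i,q_i\rangle=\eta_iU_i(s).
\]
Define $\rho_i$ and $\Phi_i$ by \eqref{eq:rho}, and let $\phi_i(a)$ be the summand of $\Phi_i$ indexed by $a$. Equations \eqref{eq:center} and \eqref{eq:Phi0} did not use monotonicity of the losses, so they still hold. By \eqref{eq:mono}, $u_{i+1}\le(1+\beta)u_i$ and $q_{i+1}\le(1+\beta)q_i$. We claim that, for every $a$,
\begin{equation}\label{eq:growstep}
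p(a)\big(e^{u_i}-e^{q_i(a)}\big)-\rho_i(a)e^{u_i}\big(u_i-q_i(a)\big)\le\phi_i(a)-e^{-\kappa_i}\phi_{i+1}(a).
\end{equation}

If $p(a)>0$, then $g(s,a)=0$, so $u_i$ and $q_i(a)$ are both at most $\eta_iE_i$. Thus $u_{i+1}\le u_i+\kappa_i$ and $q_{i+1}(a)\le q_i(a)+\kappa_i$. Hence
\[
\phi_{i+1}(a)\le e^{\kappa_i}\phi\big(p(a),\rho_{i+1}(a);u_i,q_i(a)\big),
\]
and \eqref{eq:growstep} follows from Lemma~\ref{lem:step}.

If $p(a)=0$, put $y=q_i(a)-u_i$ and $m=\rho_i(a)e^{u_i}$. The left-hand side of \eqref{eq:growstep} is $my$, and $\phi_i(a)=me^y$. By \eqref{eq:beta},
\[
\phi_{i+1}(a)=m\,e^{q_{i+1}(a)-q_i(a)}\le m\,e^{\beta u_i+\beta y}\le m\,e^{\kappa_i}(e^y-y).
\]
This proves \eqref{eq:growstep} in the second case.

Let $w_i=e^{\eta_iU_i}-1$. Sum \eqref{eq:growstep} over $a$, use \eqref{eq:center}, and apply Jensen's inequality to $e^{q_i(a)}=e^{\eta_iPU_i(s,a)}$ on the support of $p$. This gives
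\[
w_i(s)-(T^{\pi^\star}w_i)(s)\le\Phi_i-e^{-\kappa_i}\Phi_{i+1}.
\]
Divide by $\Gamma_i$, which does not depend on $s$, and sum over $i\le k$. The right-hand side telescopes. By \eqref{eq:Phi0}, the vector $W=\sum_{i\le k}w_i/\Gamma_i$ satisfies
\[
W(s)\le(T^{\pi^\star}W)(s)+e^{\eta_0B}\,\KL\big(\pi^\star(\cdot\,|\,s),\pi_0(\cdot\,|\,s)\big).
\]
By \eqref{eq:compare}, $\infn W\le e^{\eta_0B}D$. Since $W\ge t_kU_k/\Gamma_k$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incr}]
Note that $\beta\le1/4$. We show by induction that $t_kE_k\le e\bar D$ for $0\le k\le K$. Suppose that this holds for all indices $i<k$, which is no condition when $k=0$. Since $\eta_i\le\eta_{i+1}=\eta_0+\beta t_i$,
\[
\kappa_i\le\beta\eta_0E_i+\beta^2t_iE_i+\beta^2.
\]
Fewer than $1/\beta$ indices satisfy $i+1<1/\beta$, and for each of them $\beta\eta_0E_i\le\beta\eta_0B\le\beta/4$. For the other indices, $\eta_0\le t_i/(i+1)\le\beta t_i$, so $\beta\eta_0E_i\le\beta^2t_iE_i$. Therefore
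\[
\log\Gamma_k\le\frac14+K\beta^2(1+2e\bar D)\le\frac14+\frac7{16}<\frac34.
\]
Lemma~\ref{lem:growth} gives $t_kE_k\le e^{3/4}e^{1/4}D\le e\bar D$, which completes the induction.

If $K\ge\bar D$, then
\[
\eta_KE_K\le(\eta_0+\beta t_K)E_K\le\frac14+\frac e4\sqrt{\bar D/K}\le1.
\]
Since $\log(1+\beta)\ge\beta/(1+\beta)\ge4\beta/5$, we obtain
\[
E_K\le\frac{(1+\beta)^{-K}}{\eta_0}\le\frac1{\eta_0}\exp\Big(-\frac15\sqrt{K/\bar D}\Big).
\]
If $K<\bar D$, the bound follows from $E_K\le B\le1/(4\eta_0)\le e^{-1/5}/\eta_0$.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:rlvr}}

\subsection{Proof of Corollary~\ref{cor:rlvr}}
\begin{proof}
The comparator is the current policy conditioned on success, which is the classical Doob transform. Fix $k$. Let $\mathcal G\subseteq\cT$ be the set of states from which a reward can be reached. Since $\pi_k\in\Pi_+$, these are the states where $V^{\pi_k}>0$, and $s\in\mathcal G$. Define
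\[
\hat\pi(a\,|\,s')=\pi_k(a\,|\,s')\,\frac{Q^{\pi_k}(s',a)}{V^{\pi_k}(s')}\quad\text{for }s'\in\mathcal G,\qquad\hat\pi(\cdot\,|\,s')=\pi_k(\cdot\,|\,s')\quad\text{otherwise.}
\]
On $\mathcal G$, the policy $\hat\pi$ uses exactly those actions that earn the reward or stay in $\mathcal G$. So from every state of $\mathcal G$, it has a path of positive probability out of $\cT$. From a state outside $\mathcal G$, it never enters $\mathcal G$ and behaves as $\pi_k$ does. Hence $\hat\pi$ is proper. It succeeds with probability one from $\mathcal G$, so $\hat\pi\in\Pi^\star$ and $V^\star_+(s)=1$.

Along an episode of $\hat\pi$ from $s$, each $Q^{\pi_k}(s_j,a_j)$ equals $V^{\pi_k}(s_{j+1})$, except for the last, which equals $1$. The likelihood ratio of $\hat\pi$ to $\pi_k$ therefore telescopes to $1/p_k$, and
\[
\KL_{\delta^{\hat\pi}_s}(\hat\pi,\pi_k)=\log(1/p_k).
\]
Apply Theorem~\ref{thm:two} to the run started at $\pi_k$, for which $B\le1$, and let $n\to\infty$. With $c=1/e$, this gives
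\[
y_k:=c\sum_{i\ge k}(1-p_i)\le\log(1/p_k)\qquad\text{for every }k\ge0.
\]
Hence $y_{k+1}=y_k-c(1-p_k)\le y_k-c(1-e^{-y_k})$. By convexity, $e^{-cx}\le1-(1-e^{-c})x$ for $x\in[0,1]$. Taking $x=1-e^{-y_k}$, we get
\[
e^{y_{k+1}}-1\le e^{y_k}-(1-e^{-c})(e^{y_k}-1)-1=e^{-c}(e^{y_k}-1).
\]
Therefore
\[
c(1-p_k)\le y_k\le e^{y_k}-1\le e^{-ck}(e^{y_0}-1)\le e^{-ck}\,\frac{1-p_0}{p_0}.\qedhere
\]
\end{proof}

\end{document}
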